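\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rng}{\mathrm{range}}

\title{The Exact Value of Forced Exploration in Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm that knows nothing about the scale of the rewards can protect itself by forcing $h$ pulls of every arm. We determine how much protection these pulls buy. We replace the greedy rule by a self-normalized index and bound its regret through the part of the optimal mean that $h$ samples can miss. For $\sigma$-subgaussian rewards with unknown $\sigma$, the regret beyond the forced pulls is $O(\sigma\sqrt{KT}+\sigma T\sqrt{\log (2h)}/h)$, whereas the bound of Qi, Guo and Zhu gives at best $\sigma T/\sqrt h$. One algorithm attains the optimal trade-off for bounded rewards, for subgaussian rewards and for every moment order above one. It also attains the optimal leading constant whenever $1\ll h\ll T/K$ and the term $\sqrt{KT}$ is of lower order. In particular, the minimax regret with unknown $\sigma$, per unit of $\sigma$ plus the largest gap, is $(1+o(1))\sqrt{(K-1)T/e}\,(\log (T/K))^{1/4}$. On each fixed instance, a suboptimal arm is still pulled only $(1+o(1))h$ times in expectation if $\log T\ll h\ll T$.
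\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and sees only the reward of that arm. Standard algorithms such as UCB \citep{auer} and MOSS \citep{moss} need the scale of the noise as an input. Without it, an arm that has looked poor so far may be hiding a rare and very large reward. Logarithmic regret is then impossible, although every faster-growing rate can be attained \citep{ashutosh,hadiji}.

Forced exploration is a simple response. \citet{cowan} combine it with the greedy rule and prove almost-sure guarantees. \citet{qi} study the expected regret of such a combination for $\sigma$-subgaussian rewards. Their main theorem bounds the number of pulls of an arm with gap $\Delta(i)$ by
\begin{equation}\label{eq:qi}
\E[k_T(i)]\le h_T(i)+2me^{1/m}\sum_{t=1}^Te^{-h_t(i)/m},\qquad m=\frac{8\sigma^2}{\Delta(i)^2},
\end{equation}
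where $h_t(i)$ counts the forced pulls up to time $t$. \citet{gupta} add an empirical-likelihood index. They obtain $h+O(1)$ pulls on each subexponential instance when the budget $h$ grows faster than $\log T$, together with bounds on the tail of the regret. These results describe a fixed instance well, but not the worst instance at a given horizon. For example, \eqref{eq:qi} exceeds $T$ as soon as $m\ge h_T(i)$. With $h$ forced pulls, it therefore cannot certify a worst-case regret below the order $\sigma T/\sqrt h$.

The trade-off between $h$ and the worst case has been studied in two models. \citet{hadiji} treat bounded rewards with unknown range, and find the order $T/h$ up to factors depending on $K$. In that model the minimax order $\sqrt{KT}$ is attainable \citep{chen}. \citet{genalti} treat an unknown moment of order $r\le2$. They prove a lower bound of order $Th^{-(1-1/r)}$ and match it up to logarithmic factors by explore-then-commit. In a different direction, \citet{do} characterize the additional conditions on the optimal arm under which known-parameter rates can be recovered. To our knowledge, the trade-off was not known for subgaussian rewards or for moments of order $r>2$, and its leading constant was not known in any of these models. Table~\ref{tab} summarizes the comparison.

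\begin{table}[t]
\centering\small
\caption{Guarantees with exploration budget $h$. The third column assumes $\log T\ll h\ll T$. The last is the worst-case regret beyond exploration, per unit of scale. Its last three entries hold in the regime \eqref{eq:regime} and are matched by lower bounds. Here $\gamma=1-1/r$.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Work & Rewards & Pulls on a fixed instance & Worst case\\\hline
\citet{qi} & subgaussian & bound \eqref{eq:qi} & at best $T/\sqrt h$\\
\citet{gupta} & subexponential & $h+O(1)$ & --\\
\citet{hadiji} & bounded & $O_K(h)$, polynomial $h\le\sqrt T$ & $O_K(T/h)$\\
\citet{genalti} & moment $r\le2$ & $(1+o(1))h$, polynomial $h$ & $\tilde O(Th^{-\gamma})$\\\hline
This paper & bounded & $h+o(1)$ & $\sim T/(eh)$\\
(one algorithm) & subgaussian & $h+o(1)$ & $\sim T\sqrt{2\log h}/(eh)$\\
 & moment $r>1$ & $(1+o(1))h$ & $\sim T(\gamma/(eh))^{\gamma}$\\\hline
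\end{tabular}
\end{table}

\medskip\noindent\textbf{Contributions }
We give an algorithm whose only inputs are $K$, $T$ and $h$. Its finite-time regret bound (Theorem~\ref{thm:main}) requires only a moment of some order above one. This bound and a matching lower bound (Theorem~\ref{thm:lower}) determine the trade-off for all the models above at once. They do so up to constants for every $1\le h\le T/(8K)$, and with the exact constant in the regime \eqref{eq:regime}.

It follows that not knowing the subgaussian parameter multiplies the minimax regret by a factor of exact order $(\log(T/K))^{1/4}$ (Corollary~\ref{cor:minimax}), while not knowing the range costs only a constant. The gain in the worst case has no asymptotic cost on fixed instances (Theorem~\ref{thm:fixed}). A version that does not use $T$ extends the bound $h+O(1)$, for sublinear schedules, from subexponential rewards to rewards with four moments (Corollary~\ref{cor:any}).

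\section{Problem Formulation}

There are $K\ge2$ arms and a horizon $T\ge K$. An instance $\nu=(\nu_1,\dots,\nu_K)$ lists the reward laws. The $n$th pull of arm $i$ returns $X_{i,n}\sim\nu_i$, and the entries of the table $(X_{i,n})$ are independent. Arm $i$ has mean $\mu(i)$ and gap $\Delta(i)=\mu(i^*)-\mu(i)$, where $i^*$ is an optimal arm. If a possibly randomized policy $\pi$ pulls arm $i$ a total of $k_T(i)$ times, its regret is
\[
R_T^\pi(\nu)=\sum_{i=1}^K\Delta(i)\,\E[k_T(i)].
\]

\noindent\textbf{Scales }
A \emph{scale} $s$ is one of the following functionals of the law of a reward $X$ with mean $\mu$:
\begin{itemize}
\item $\rng$, the length of the smallest interval containing the support;
\item $\sigma$, the least number with $\E e^{\lambda(X-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$;
\item $u_r=(\E|X-\mu|^r)^{1/r}$, for some $r\in(1,\infty)$.
\end{itemize}
For an instance, $s(\nu)$ is the maximum over the arms, and we abbreviate $\sigma(\nu),u_r(\nu)$ to $\sigma,u_r$. We write $s[q]$ for the scale of the Bernoulli law with mean $q$. The symbols $C_p,C_s,c_s,\dots$ denote positive constants that depend only on their subscript and may change from line to line. Also $\log_+y=\max\{\log y,0\}$.

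\medskip\noindent\textbf{The trade-off }
For an integer $1\le h\le T/K$, let $B_s(\pi,h)$ be the least $B\ge0$ such that
\begin{equation}\label{eq:def}
R_T^\pi(\nu)\le h\sum_i\Delta(i)+B\,s(\nu)\qquad\text{for all $\nu$ with }s(\nu)<\infty,
\end{equation}
and let it be infinite if there is no such $B$. Put $B_s^*(h)=\inf_\pi B_s(\pi,h)$. Policies in this infimum need not use forced exploration. They may be designed for the functional $s$, but they are not given the value $s(\nu)$.

\section{Stationary Environments}

\subsection{Forced Exploration with a Self-Normalized Index}

Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$, and let $\tilde\mu_{i,n}\ge\hat\mu_{i,n}$ be their average after the $d$ smallest are discarded. For $n\ge h$, define
\begin{equation}\label{eq:index}
U_{i,n}=\tilde\mu_{i,n}+\Bigl(1+8\log_+\frac Ln\Bigr)\frac{V_{i,n}}n,\qquad
V_{i,n}=\Bigl(\sum_{j=1}^n(X_{i,j}-\hat\mu_{i,n})^2\Bigr)^{1/2}.
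\end{equation}
Theorem~\ref{thm:main} allows any $L\in[1,T/K]$ and any integer $0\le d\le h/2$. All the other results use
\begin{equation}\label{eq:tuning}
L=\min\Bigl\{\frac TK,\ e^{(\log h)^2}\Bigr\},\qquad
d=\Bigl\lfloor\min\Bigl\{\frac h2,\ \log\frac T{Kh}\Bigr\}\Bigr\rfloor .
\end{equation}
The discarding and the cap $e^{(\log h)^2}$ are needed only for the guarantees on fixed instances.

\begin{algorithm}[ht]
\caption{SN-FE}
\textbf{Input}: number of arms $K$, horizon $T$, integer budget $1\le h\le T/K$
\begin{algorithmic}[1]
\STATE Pull every arm $h$ times.
\FOR{$t=Kh+1,\dots,T$}
\STATE Pull the arm $i$ maximizing $U_{i,k_{t-1}(i)}$, with ties going to the smallest label.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Related to other indices }
The factor $\log_+(L/n)$ comes from MOSS, and the use of the empirical variance from \citet{auer} and \citet{ucbv}. Pairing forced exploration with a data-driven optimistic index is also the design of \citet{gupta}, whose confidence radius is a constant. Trimming is a standard robust device \citep{lugosi}, used in bandits for instance by \citet{do}. Without assumptions on the law, \eqref{eq:index} is not a valid confidence bound. Our analysis measures by how much it fails.

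\subsection{Regret Analysis}

Complete proofs are in the Appendix. Define the \emph{hidden mean} of a law, for $X$ drawn from it, by
\[
\omega_h=\sup_{x\in\mathbb R}\ \Prob(X\le x)^h\;\E(X-x)_+ .
\]
The first factor is the probability that $h$ samples show nothing above $x$. The second is the part of the mean that lies above $x$.

\begin{theorem}\label{thm:main}
Let $p\in(1,2]$, $r\ge p$ and $\eta\in(0,1]$. On every instance with $u_r<\infty$, SN-FE satisfies
\[
R_T\le h\sum_i\Delta(i)+(1+\eta)\,T\,\omega_h(\nu_{i^*})
+\frac{C_p}{\eta}\,\frac{u_pT}{L^{1-1/p}}
+C_r\,u_rT\Bigl(\frac{Kd}T\Bigr)^{1-1/r}.
\]
\end{theorem}

For $L=T/K$ and $d=0$, the last two terms reduce to $C_p\eta^{-1}u_pK^{1-1/p}T^{1/p}$. This is the minimax order when $p$ and a moment bound are known \citep{bubeck,wei}. Beyond the forced pulls, the price of not knowing them is thus the hidden mean of a single arm.

\medskip\noindent\textbf{Proof sketch }
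Cap the rewards of the optimal arm at a level $x$. Once a reward at least $x$ has been seen, $V_{i^*,n}$ dominates the distance from the capped sample mean to $x$. It can then take the place of the known range in a betting martingale, of the kind used for bounded means by \citet{wsr}. So the index is nearly optimistic for the capped mean, unless all $h$ forced samples fall below $x$. Next, delete the optimal arm. As for any index policy, the order of the other pulls is unchanged. The levels that the optimal arm must beat are therefore independent of its rewards, and $x$ can be chosen separately for each level.

\medskip
For every scale, two-point laws are the extremal case for the hidden mean. Define
\[
\kappa_s(h)=\sup_{0<q<1}\frac{q(1-q)^h}{s[q]} .
\]
Lemma~\ref{lem:kappa} shows that every law satisfies $\omega_h\le s\,\kappa_s(h)$ and that, as $h\to\infty$,
\begin{equation}\label{eq:kappa}
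\kappa_{\rng}(h)\sim\frac1{eh},\qquad
\kappa_\sigma(h)\sim\frac{\sqrt{2\log h}}{eh},\qquad
\kappa_{u_r}(h)\sim\Bigl(\frac{r-1}{reh}\Bigr)^{1-1/r}.
\end{equation}
We obtain exact constants along any sequence of triples $(K,T,h)$ with
\begin{equation}\label{eq:regime}
h\to\infty,\qquad Kh/T\to0,\qquad \sqrt{KT}=o\bigl(T\kappa_s(h)\bigr).
\end{equation}
For $s=\sigma$ this covers $1\ll h\ll\sqrt{(T/K)\log(T/K)}$. For $s=u_r$ with $r\le 2$ it covers $1\ll h\ll T/K$.

\begin{corollary}[Every scale]\label{cor:upper}
For every scale $s$ and all $1\le h\le T/K$,
\[
B_s(\text{\rm SN-FE},h)\le C_s\bigl(T\kappa_s(h)+\sqrt{KT}\bigr).
\]
Under \eqref{eq:regime}, $B_s(\text{\rm SN-FE},h)\le(1+o(1))T\kappa_s(h)$.
\end{corollary}

\begin{remark}
In the setting of \citet{qi}, this reads
\[
R_T\le h\sum_i\Delta(i)+C\sigma\Bigl(\sqrt{KT}+\frac{T\sqrt{\log(2h)}}h\Bigr)
\]
with an absolute constant $C$. Take $h=\lceil\sqrt T\rceil$, with $K$, $\sigma$ and the gaps bounded. The uniform guarantee improves from at best $T^{3/4}$ under \eqref{eq:qi} to $\sqrt{T\log T}$. The $\tilde O(\sqrt T)$ estimate in their Remark 1 requires $\log T>m$, so it is not uniform in the gaps.
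\end{remark}

At a given horizon, \eqref{eq:qi} can be smaller than this bound on an instance with large gaps. The next theorem shows that SN-FE loses nothing on such instances in the limit.

\begin{theorem}\label{thm:fixed}
Fix an instance with $u_p<\infty$ for some $p>1$. Let $T\to\infty$ with $h/\log T\to\infty$ and $h=o(T)$. Under SN-FE, every suboptimal arm satisfies $\E[k_T(i)]=(1+o(1))h$. If $u_4<\infty$, then $\E[k_T(i)]=h+o(1)$.
\end{theorem}

The horizon can be removed from the input, and the budget replaced by a general schedule.

\begin{corollary}[Unknown horizon]\label{cor:any}
Let $h(t)$ be a non-decreasing integer sequence with $1\le h(t)\le\lceil t/K\rceil$. There is a policy, depending only on $K$ and this sequence, such that for all $T>K$, every scale $s$ and every instance with $s(\nu)<\infty$,
\[
R_T\le h(T)\sum_i\Delta(i)+C_s\,s(\nu)\Bigl(\sqrt{KT}+\sum_{t=1}^T\kappa_s(h(t))\Bigr).
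\]
If $\log t\ll h(t)\ll t$, it also satisfies $\E[k_T(i)]\le h(T)+O(1)$ for each suboptimal arm of each fixed instance with $u_4<\infty$.
\end{corollary}

\subsubsection*{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every scale $s$ and all $1\le h\le T/(8K)$,
\[
B_s^*(h)\ge c_s\bigl(T\kappa_s(h)+\sqrt{KT}\bigr).
\]
If $h\to\infty$ and $Kh/T\to0$, then $B_s^*(h)\ge(1-o(1))T\kappa_s(h)$. Hence, under \eqref{eq:regime},
\[
B_s(\text{\rm SN-FE},h)\sim B_s^*(h)\sim T\kappa_s(h).
\]
\end{theorem}

\noindent\textbf{Proof sketch }
On a noiseless instance, \eqref{eq:def} limits some arm to $h$ expected pulls. Give that arm a rare large reward. This construction goes back to \citet{bahadur}, and it underlies the lower bounds of \citet{hadiji} and \citet{genalti}. We use the exact likelihood ratio, as \citet{do} do, and then apply Jensen's inequality so that no constant is lost.

\subsubsection*{Minimax Regret}

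Balancing the two terms of \eqref{eq:def} gives the minimax regret. Since the regret grows with the gaps even without noise, we normalize by $s(\nu)+\max_i\Delta(i)$ and set
\[
\Phi_s(K,T)=\inf_\pi\sup_\nu\frac{R_T^\pi(\nu)}{s(\nu)+\max_i\Delta(i)},
\]
where $\nu$ ranges over the instances with a finite positive denominator.

\begin{corollary}[Minimax regret]\label{cor:minimax}
As $T/K\to\infty$, uniformly in $K\ge2$ and for each fixed $r>1$,
\[
\Phi_\sigma(K,T)\sim\sqrt{\frac{(K-1)T}{e}}\,\Bigl(\log\frac TK\Bigr)^{1/4},\qquad
\Phi_{u_r}(K,T)\sim\Bigl(\frac{(r-1)(K-1)}{re}\Bigr)^{\frac{r-1}{2r-1}}T^{\frac r{2r-1}}.
\]
Each is attained by SN-FE with a suitable $h$.
\end{corollary}

When $\sigma$ is known, MOSS has regret at most $39\sigma\sqrt{KT}+\sum_i\Delta(i)$ \citep[Theorem 9.1]{book}. The factor $(\log(T/K))^{1/4}$ is therefore the price of not knowing $\sigma$. For $r\le2$, the exponents in the second formula are those of \citet{genalti}, who use raw moments. Both $u_r$ and the gaps are at most twice the largest raw $L^r$ norm, so the corollary also removes the logarithmic factors from their upper bound.

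\section{Conclusion}

With a self-normalized index in place of the greedy rule, the regret left after forced exploration is controlled by the hidden mean of the optimal arm. No policy with the same exploration cost does better in the worst case, for any of the scales considered. We have not determined the leading constant when $\sqrt{KT}$ is comparable to or larger than $T\kappa_s(h)$, and we have not optimized the constants $C_p$. The piecewise-stationary setting of \citet{qi} is not treated here.

\begin{thebibliography}{99}\small
\bibitem[Ashutosh et al.(2021)]{ashutosh} K.~Ashutosh, J.~Nair, A.~Kagrecha and K.~Jagannathan. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. \emph{AISTATS}, 2021.
\bibitem[Audibert and Bubeck(2009)]{moss} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Audibert et al.(2009)]{ucbv} J.-Y.~Audibert, R.~Munos and C.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.} 410, 2009.
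\bibitem[Auer et al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 2002.
\bibitem[Bahadur and Savage(1956)]{bahadur} R.~R.~Bahadur and L.~J.~Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem[von Bahr and Esseen(1965)]{vbe} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem[Bubeck et al.(2013)]{bubeck} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem[Buldygin and Moskvichova(2013)]{buldygin} V.~Buldygin and K.~Moskvichova. The sub-Gaussian norm of a binary random variable. \emph{Theory Probab. Math. Statist.} 86, 2013.
\bibitem[Chen and Zhang(2024)]{chen} M.~Chen and X.~Zhang. Scale-free adversarial reinforcement learning. \emph{COLT}, 2024.
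\bibitem[Cowan and Katehakis(2020)]{cowan} W.~Cowan and M.~N.~Katehakis. Exploration--exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. \emph{Probab. Engrg. Inform. Sci.} 34, 2020.
\bibitem[Do and Nguyen(2026)]{do} N.~T.~Do and D.~H.~Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
\bibitem[Genalti and Metelli(2026)]{genalti} G.~Genalti and A.~M.~Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
\bibitem[Gupta et al.(2026)]{gupta} P.~Gupta, A.~Sethi and S.~Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.
\bibitem[Hadiji and Stoltz(2023)]{hadiji} H.~Hadiji and G.~Stoltz. Adaptation to the range in $K$-armed bandits. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem[Hsu and Robbins(1947)]{hsu} P.~L.~Hsu and H.~Robbins. Complete convergence and the law of large numbers. \emph{Proc. Natl. Acad. Sci. USA} 33, 1947.
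\bibitem[Kearns and Saul(1998)]{kearns} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem[Lattimore and Szepesv\'ari(2020)]{book} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lugosi and Mendelson(2021)]{lugosi} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. \emph{Ann. Statist.} 49, 2021.
\bibitem[Qi et al.(2023)]{qi} H.~Qi, F.~Guo and L.~Zhu. Forced exploration in bandit problems. arXiv:2312.07285, 2023.
\bibitem[Waudby-Smith and Ramdas(2024)]{wsr} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem[Wei and Srivastava(2020)]{wei} L.~Wei and V.~Srivastava. Minimax policy for heavy-tailed bandits. arXiv:2007.10493, 2020.
\end{thebibliography}

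\appendix
\section*{Appendix}

We begin with five lemmas. If $u_p=0$, every index equals its arm's mean and the upper bounds are immediate, so we assume $u_p>0$ when proving them. In Lemmas~\ref{lem:opt}--\ref{lem:trim} we fix one arm, drop its label, take $p\in(1,2]$ and $r\ge p$ with $u_r<\infty$, and write
\[
\xi_j=X_j-\mu,\qquad S_n=\sum_{j\le n}\xi_j,\qquad Q_{n,r}=\Bigl(\sum_{j\le n}|\xi_j|^r\Bigr)^{1/r},\qquad \ell_n=\log_+\frac Ln .
\]

\begin{lemma}[Known results]\label{lem:known}
\begin{enumerate}
\item[(a)] Martingale differences $D_j$ satisfy $\E\max_{l\le n}|\sum_{j\le l}D_j|^p\le C_p\sum_{j\le n}\E|D_j|^p$ for $p\in(1,2]$ (\citealp{vbe}, with Doob's inequality).
\item[(b)] A nonnegative martingale with $W_0=1$ satisfies $\Prob(\sup_nW_n\ge y)\le1/y$ (Ville's inequality).
\item[(c)] For i.i.d.\ $Y_j$ of finite variance and $\epsilon>0$, $\sum_n\Prob(|n^{-1}\sum_{j\le n}Y_j-\E Y_1|>\epsilon)<\infty$ \citep{hsu}.
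\item[(d)] For $0<q<1/2$, $\sigma[q]^2=\dfrac{1-2q}{2\log((1-q)/q)}$ \citep{kearns,buldygin}.
\end{enumerate}
\end{lemma}

The next lemma is the main step.

\begin{lemma}\label{lem:opt}
For all $\delta>0$ and $\eta\in(0,1]$,
\[
\delta\,\Prob(\exists n\ge h:\ U_n\le\mu-\delta)\le(1+\eta)\omega_h+\frac{C_p}\eta\,u_pL^{1/p-1}.
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\E(X-x)_+$ is continuous, with limits $\infty$ and $0$. Choose $x$ at which it equals $\delta/(1+\eta)$, and put
\[
\epsilon=\frac{\eta\delta}{1+\eta},\qquad \mu_x=\E\min\{X,x\},\qquad b=x-\mu_x\ge0,\qquad A=u_pL^{1/p}.
\]
Then $\mu-\delta=\mu_x-\epsilon$. By the definition of $\omega_h$,
\begin{equation}\label{eq:unseen}
\Prob\bigl(\max_{j\le h}X_j<x\bigr)\le(1+\eta)\omega_h/\delta .
\end{equation}
Suppose from now on that $\max_{j\le h}X_j\ge x$ and that $U_n\le\mu_x-\epsilon$ for some $n\ge h$. Since $\tilde\mu_n\ge\hat\mu_n$,
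\begin{equation}\label{eq:fail}
n(\mu_x-\hat\mu_n)\ge n\epsilon+(1+8\ell_n)V_n .
\end{equation}

\emph{Case 1: $V_n>A$.} As $\mu\ge\mu_x$, \eqref{eq:fail} gives $|S_n|\ge A+n\epsilon$. Let $l\ge0$ be the integer with $2^lA\le A+n\epsilon<2^{l+1}A$. Then $n\le2^{l+1}A/\epsilon$ and $|S_n|\ge2^lA$. By Lemma~\ref{lem:known}(a) and Markov's inequality, the probability that this case occurs for some $n$ is at most
\begin{equation}\label{eq:case1}
\sum_{l\ge0}\frac{C_pu_p^p\,2^{l+1}A/\epsilon}{(2^lA)^p}\le\frac{C_pu_p^p}{\epsilon A^{p-1}}=\frac{C_pu_pL^{1/p-1}}\epsilon .
\end{equation}

\emph{Case 2: $V_n\le A$.} The variables $Z_j=\mu_x-\min\{X_j,x\}$ are i.i.d., centered, and at least $-b$. Put $G=\sum_{j\le n}Z_j$. By \eqref{eq:fail},
\begin{equation}\label{eq:G}
G\ge n\epsilon+(1+8\ell_n)V_n>0 .
\end{equation}
Capping does not increase pairwise distances, so $\sum_{j\le n}(Z_j-G/n)^2\le V_n^2$. Some $j\le h$ has $Z_j=-b$, and therefore
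\[
b+G/n\le V_n .
\]
In particular $V_n>0$, and the grid $\{A2^{-l}:l\ge0\}$ contains a point $v$ with $V_n\le v<2V_n$. This point satisfies $v\ge b$ and
\[
\sum_{j\le n}Z_j^2\le V_n^2+G^2/n\le v(V_n+G).
\]
Let $W_n(v)=\prod_{j\le n}(1+Z_j/(2v))$. From $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and then \eqref{eq:G},
\[
\log W_n(v)\ge\frac G{2v}-\frac{V_n+G}{4v}=\frac{G-V_n}{4v}\ge\frac{n\epsilon}{4v}+\ell_n .
\]
Since $e^{\ell_n}\ge L/n$ and $e^y\ge y$, we get $W_n(v)\ge L\epsilon/(4v)$, a threshold that does not depend on $n$. For each fixed grid point $v\ge b$, the process $W(v)$ is a nonnegative martingale started at $1$. By Lemma~\ref{lem:known}(b) and a union bound over these points, the probability that this case occurs for some $n$ is at most
\begin{equation}\label{eq:case2}
\sum_{l\ge0}\frac{4A2^{-l}}{L\epsilon}=\frac{8u_pL^{1/p-1}}\epsilon .
\end{equation}
Add \eqref{eq:unseen}, \eqref{eq:case1} and \eqref{eq:case2}, and use $\delta/\epsilon\le2/\eta$.
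\end{proof}

\begin{lemma}\label{lem:over}
For every $n\ge h$,
\begin{equation}\label{eq:path}
n(U_n-\mu)\le2|S_n|+2d^{1-1/r}Q_{n,r}+(1+8\ell_n)Q_{n,p}.
\end{equation}
Let $(\mathcal F_n)$ be a filtration such that $X_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. If $N\ge1$ is a bounded stopping time with mean $\bar N$, then
\[
\E\sum_{n=h}^N(U_n-\mu)_+\le C_pu_p\Bigl(\bar N^{1/p}+\min\bigl\{L^{1/p},\,\bar N^{1/p}\log L\bigr\}\Bigr)+C_ru_r\,d^{1-1/r}\bar N^{1/r}.
\]
\end{lemma}

\begin{proof}
H\"older's inequality on the $d$ discarded terms gives $(n-d)(\tilde\mu_n-\mu)\le|S_n|+d^{1-1/r}Q_{n,r}$. Also $n/(n-d)\le2$ and $V_n\le Q_{n,2}\le Q_{n,p}$. This proves \eqref{eq:path}.

Let $a>1$, and let $Y_n\ge0$ be a non-decreasing process with $\E Y_\tau^a\le c^a\E\tau$ for every bounded stopping time $\tau$. We claim that
\begin{equation}\label{eq:hardy}
\E\sum_{n\le N}\frac{Y_n}n\le C_a\,c\,\bar N^{1/a}.
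\end{equation}
With $n_0=\lceil\bar N\rceil\le2\bar N$, the sum is at most $\sum_{n\le n_0}Y_n/n+Y_N\log_+(N/n_0)$. The first part has mean at most $c\sum_{n\le n_0}n^{1/a-1}\le a\,c\,n_0^{1/a}$. For the second, put $a'=a/(a-1)$ and use $\log_+y\le a'y^{1/a'}$. By H\"older's inequality its mean is at most $c\bar N^{1/a}a'(\bar N/n_0)^{1/a'}\le a'c\bar N^{1/a}$. This proves the claim.

By Lemma~\ref{lem:known}(a) for the stopped sum, \eqref{eq:hardy} applies to $Y_n=\max_{j\le n}|S_j|$ with $a=p$ and $c=C_pu_p$. By Wald's identity, it applies to $Y_n=Q_{n,a}$ with $c=u_a$, for $a=p$ and $a=r$. This bounds every term from \eqref{eq:path} except $\E\sum_{n\le N}\ell_nQ_{n,p}/n$. That term is at most $C_pu_p\bar N^{1/p}\log L$, because $\ell_n\le\log L$. It is also at most
\[
u_p\sum_{n\le L}n^{1/p-1}\log\frac Ln\le u_p\int_0^Ly^{1/p-1}\log\frac Ly\,dy=p^2u_pL^{1/p}.\qedhere
\]
\end{proof}

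The following lemma is a truncation argument of Fuk--Nagaev type.

\begin{lemma}\label{lem:trim}
Let $d\ge1$ and $\delta>0$, and suppose that $\theta=(u_p/\delta)^p(d/h)^{p-1}\le1$. Then $\Prob(\tilde\mu_n\le\mu-\delta)\le2(e\sqrt\theta)^d$ for every $n\ge h$.
\end{lemma}

\begin{proof}
Put $b=n\delta/d$, so that $nu_p^p/b^p\le d\theta$. The probability that at least $d$ of the variables $-\xi_1,\dots,-\xi_n$ exceed $b$ is at most $(d\theta)^d/d!\le(e\theta)^d$.

Suppose that fewer exceed $b$ and that $\tilde\mu_n\le\mu-\delta$. Let $Y_j=\min\{-\xi_j/b,1\}$. The $n-d$ smallest $Y_j$ are not affected by the cap, and their average is at least $\delta/b$. Hence $\sum_{j\le n}Y_j\ge n\delta/b=d$.

Put $a=\frac12\log(1/\theta)\ge0$. For $y\le a$ we have $e^y\le1+y+e^a|y|^p$, as one checks separately for $y\le-1$, $|y|\le1$ and $y\ge1$. Since $\E Y_j\le0$ and $a^p\le e^a$, this gives
\[
\E e^{a\sum_jY_j}\le\exp\bigl(e^{2a}nu_p^p/b^p\bigr)\le e^d .
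\]
Therefore $\Prob(\sum_jY_j\ge d)\le e^{d-ad}=(e\sqrt\theta)^d$.
\end{proof}

For a scale $s$, put $\gamma=1-1/r$ if $s=u_r$, and $\gamma=1$ otherwise. Let
\[
q_h=\frac\gamma{h+1},\qquad \varphi_h(q)=\frac{q(1-q)^h}{s[q]} .
\]

\begin{lemma}\label{lem:kappa}
Every law with finite scale $s$ satisfies $\omega_h\le s\,\kappa_s(h)$. The relations \eqref{eq:kappa} hold, and $\varphi_h(q_h)\sim\kappa_s(h)$ as $h\to\infty$. For all $h\ge1$, we have $\varphi_h(q_h)\ge c_s\kappa_s(h)$ and $\kappa_s(h)\ge c_sh^{-\gamma}$.
\end{lemma}

\begin{proof}
Fix $x$ with $q=\Prob(X>x)\in(0,1)$; other levels contribute zero to $\omega_h$. Let $I=\one\{X>x\}$. Then $\E[X\mid I]=c+zI$ for a constant $c$, where
\[
z=\E[X\mid X>x]-\E[X\mid X\le x]\ge\E(X-x)_+/q .
\]
Each scale is translation invariant and positively homogeneous. It does not increase under conditional expectation: this is clear for the range, and follows from Jensen's inequality for the others. So $z\,s[q]\le s$, and
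\[
\Prob(X\le x)^h\,\E(X-x)_+\le(1-q)^hqz\le s\,\varphi_h(q).
\]

Every scale has $s[q]\ge q(1-q)$, so $\varphi_h(q)\le(1-q)^{h-1}$. Thus $\kappa_s(h)\le1$, and the values $q\ge h^{-1/2}$ contribute only $O(e^{-\sqrt h})$. As $q\to0$,
\[
\rng[q]=1,\qquad \sigma[q]\sim(2\log(1/q))^{-1/2},\qquad u_r[q]=\bigl(q(1-q)^r+(1-q)q^r\bigr)^{1/r}\sim q^{1/r},
\]
by Lemma~\ref{lem:known}(d) in the second case. Uniformly over $q=\lambda/h\le h^{-1/2}$, the value $\varphi_h(q)$ is therefore at most $1+o(1)$ times
\[
\frac{\lambda e^{-\lambda}}h,\qquad
\frac{\lambda e^{-\lambda}}h\Bigl(\sqrt{2\log h}+\sqrt{2\log_+(1/\lambda)}\Bigr),\qquad
\frac{\lambda^\gamma e^{-\lambda}}{h^\gamma},
\]
respectively. The maximum of $\lambda^\gamma e^{-\lambda}$ is $(\gamma/e)^\gamma$, and $\lambda\sqrt{\log_+(1/\lambda)}$ is bounded. This gives the upper bounds in \eqref{eq:kappa}. Substituting $q=q_h$ gives the matching lower bounds. The last two claims follow because all the quantities involved are positive and finite for each $h$.
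\end{proof}

\section*{Proof of Theorem \ref{thm:main}}

The forced pulls cost $h\sum_i\Delta(i)$. To treat the others, define an auxiliary run on the same reward table. It omits arm $i^*$, pulls each other arm $h$ times, and then makes $T-Kh$ index steps with the same index and tie-breaking rule. Let $j_t$ be the arm chosen at its $t$th index step, and let $w_t$ be that arm's index when chosen. The sequence $(j_t,w_t)$ is independent of the rewards of $i^*$.

An index changes only when its own arm is pulled. By induction, the index pulls of arms other than $i^*$ in the real run form an initial segment of $(j_t)$, with the same index values. If the $t$th of these pulls takes place in the real run, then the event
\[
E_t=\{\exists n\ge h:\ U_{i^*,n}\le w_t\}
\]
occurs. Put $\delta_t=\mu(i^*)-w_t$, so that $\Delta(j_t)=\delta_t+w_t-\mu(j_t)$. Then
\begin{equation}\label{eq:split}
R_T-h\sum_i\Delta(i)\le\sum_t\E\bigl[(\delta_t)_+\one_{E_t}\bigr]+\E\sum_t\bigl(w_t-\mu(j_t)\bigr)_+ .
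\end{equation}
Conditionally on the rewards of the other arms, $\delta_t$ is a constant and Lemma~\ref{lem:opt} applies to arm $i^*$. The first sum is therefore at most
\[
(1+\eta)T\omega_h(\nu_{i^*})+C_p\eta^{-1}u_pTL^{1/p-1}.
\]

Let $N_i$ be the number of pulls of arm $i$ in the auxiliary run. The second sum in \eqref{eq:split} is at most $\sum_{i\ne i^*}\E\sum_{n=h}^{N_i}(U_{i,n}-\mu(i))_+$. Let $\mathcal F_n$ be generated by $X_{i,1},\dots,X_{i,n}$ and all rewards of the other arms. These variables determine whether the run asks for $X_{i,n+1}$, so $N_i$ is a stopping time. Since $\sum_iN_i\le T$, concavity gives $\sum_i(\E N_i)^{1/a}\le K^{1-1/a}T^{1/a}$ for $a>1$. By Lemma~\ref{lem:over}, the second sum is at most
\[
C_pu_p\bigl(K^{1-1/p}T^{1/p}+KL^{1/p}\bigr)+C_ru_r(Kd)^{1-1/r}T^{1/r}.
\]
Both terms in the first bracket are at most $TL^{1/p-1}$, because $L\le T/K$. \qed

\section*{Proof of Corollary \ref{cor:upper}}

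For each $a>0$, the tuning \eqref{eq:tuning} gives
\[
L^{-a}\le(K/T)^a+e^{-a(\log h)^2}\le(K/T)^a+e^{1/a}h^{-2}.
\]

Suppose first that $s=u_r$ with $r>2$, or that $s$ is the range or $\sigma$, in which case take $r=4$. Then $u_2\le u_r\le C_ss(\nu)$. Apply Theorem~\ref{thm:main} with $p=2$. Since $d\le\log(T/K)$ and $1-1/r>1/2$, we have $(Kd/T)^{1-1/r}\le C_r\sqrt{K/T}$. The last two terms of the theorem are thus at most $C_s\eta^{-1}s(\nu)(\sqrt{KT}+Th^{-2})$.

If $s=u_r$ with $r\le2$, take $p=r$. Put $y=Kh/T$ and $\psi(y)=y(1+\log(1/y))$. Then $K(1+d)/T\le\psi(y)/h$, so the last two terms are at most $C_s\eta^{-1}s(\nu)\,T(h^{-\gamma}\psi(y)^\gamma+h^{-2})$.

In both cases, Lemma~\ref{lem:kappa} yields
\[
B_s(\text{SN-FE},h)\le T\kappa_s(h)\Bigl(1+\eta+\frac{C_s}\eta\bigl(h^{-1}+\psi(y)^\gamma\bigr)\Bigr)+\frac{C_s}\eta\sqrt{KT}.
\]
Since $\psi\le1$ on $(0,1]$, taking $\eta=1$ proves the first claim. Under \eqref{eq:regime} we have $\psi(y)\to0$, so the right side is $(1+\eta+o(1))T\kappa_s(h)$ for every fixed $\eta$. This proves the second. \qed

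\section*{Proof of Theorem \ref{thm:fixed}}

We may assume $p\le2$. Fix a suboptimal arm $i$ and put $\delta=\Delta(i)/2$. For large $T$ we have $d=\lfloor\log(T/(Kh))\rfloor$, so $d\to\infty$ and $d\le\log T=o(h)$. Moreover,
\[
\frac{d\log(h/d)}{\log T}\to\infty .
\]
Indeed, for large $T$, we have $d\ge\frac13\log T$ when $h\le\sqrt T$, and $\log(h/d)\ge\frac13\log T$ when $h>\sqrt T$. In each case the other factor tends to infinity.

Let $F_T$ be the event that $U_{i^*,n}\le\mu(i^*)-\delta$ for some $h\le n\le T$. Since $U_{i^*,n}\ge\tilde\mu_{i^*,n}$, Lemma~\ref{lem:trim} gives, for large $T$,
\begin{equation}\label{eq:bad}
\Prob(F_T)\le2T\exp\Bigl(O(d)-\tfrac{p-1}2\,d\log\tfrac hd\Bigr)\le T^{-2}.
\end{equation}
Outside $F_T$, an index pull of arm $i$ after $n$ samples requires $U_{i,n}>\mu(i)+\delta$. Hence
\[
k_T(i)\le h+T\one_{F_T}+\frac1\delta\sum_{n=h}^{k_T(i)}\bigl(U_{i,n}-\mu(i)\bigr)_+ .
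\]
As in the proof of Theorem~\ref{thm:main}, $k_T(i)$ is a stopping time. Its mean $\bar N$ is at least $h$, so $\bar N^{1/p}\le\bar Nh^{1/p-1}$. Lemma~\ref{lem:over} with $r=p$ gives
\[
\bar N\le h+\frac1T+\frac{C_pu_p}\delta\cdot\frac{1+(\log h)^2+d^{1-1/p}}{h^{1-1/p}}\,\bar N=h+o(\bar N).
\]
Thus $\bar N=(1+o(1))h$.

Now let $u_4<\infty$. For arm $i$, define the random set
\[
\mathcal N=\bigl\{n\ge1:\ |S_n|>n\delta/4\ \text{ or }\ Q_{n,2}^2>2nu_2^2\bigr\},
\]
which does not depend on $T$. By Lemma~\ref{lem:known}(c), applied to $\xi_j$ and to $\xi_j^2$, we have $\E|\mathcal N|<\infty$. For $n\ge h$ outside $\mathcal N$, inequality \eqref{eq:path} with $p=r=2$ gives
\[
U_{i,n}-\mu(i)\le\frac\delta2+\sqrt2\,u_2\,\frac{2\sqrt d+1+8(\log h)^2}{\sqrt h}.
\]
The right side is at most $\delta$ once $T$ exceeds a deterministic threshold. For such $T$,
\begin{equation}\label{eq:count}
k_T(i)\le h+T\one_{F_T}+\bigl|\mathcal N\cap[h,\infty)\bigr| .
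\end{equation}
The last two terms have mean $o(1)$, by \eqref{eq:bad} and dominated convergence. \qed

\section*{Proof of Corollary \ref{cor:any}}

Put $t_j=2^jK$. For $j=0,1,\dots$ in turn, simulate SN-FE from the start with horizon $2t_j$ and budget $h(t_j)$, always on the same reward table. When a simulation asks for an entry already observed, reuse it. Otherwise make a real pull. Let $k^{(j)}(i)$ be the count of arm $i$ in simulation $j$. Each simulation has the law of an ordinary run of SN-FE.

Let $J$ be the largest integer with $t_J<T$. By the end of simulation $J$, at least $2t_J\ge T$ real pulls have been made. Since $k^{(j)}(i)\ge h(t_j)$ and $h(t_j)\le h(T)$ for $j\le J$,
\[
k_T(i)\le\max_{j\le J}k^{(j)}(i)\le h(T)+\sum_{j\le J}\bigl(k^{(j)}(i)-h(t_j)\bigr).
\]
By Corollary~\ref{cor:upper},
\[
R_T-h(T)\sum_i\Delta(i)\le C_ss(\nu)\sum_{j\le J}\Bigl(t_j\kappa_s(h(t_j))+\sqrt{Kt_j}\Bigr).
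\]
The square roots sum to $O(\sqrt{KT})$. As $\kappa_s$ is non-increasing, $t_j\kappa_s(h(t_j))\le2\sum_{t_j/2<t\le t_j}\kappa_s(h(t))$. This proves the first claim.

For the second, \eqref{eq:bad} and \eqref{eq:count} hold for every simulation beyond a deterministic $j_0$, with the same set $\mathcal N$. Hence
\[
\max_{j\le J}k^{(j)}(i)\le h(T)+2t_{j_0}+|\mathcal N|+\sum_{j>j_0}2t_j\one_{F_{2t_j}} .
\]
The terms after $h(T)$ do not depend on $T$ and have finite total mean. \qed

\section*{Proof of Theorem \ref{thm:lower}}

\emph{A rare reward.} Let $\nu^0$ be the instance in which arm $1$ always pays $1$ and the other arms always pay $0$. Suppose that
\begin{equation}\label{eq:budget}
R_T^\pi(\nu^0)\le(K-1)h .
\end{equation}
Then some arm $i\ne1$ has $\E_0N\le h$, where $N=k_T(i)$. For $q\in(0,1)$ and $z>1/q$, let $\nu'$ differ from $\nu^0$ only in that arm $i$ pays $z$ with probability $q$. Under $\nu'$ arm $i$ is optimal, the other gaps lie in $[qz-1,qz]$, and $s(\nu')=z\,s[q]$.

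On histories in which arm $i$ pays only zeros, the likelihood ratio of $\nu'$ to $\nu^0$ is $(1-q)^N$. The function $n\mapsto(T-n)(1-q)^n$ is convex and decreasing on $[0,T]$. By Jensen's inequality,
\begin{equation}\label{eq:spike}
R_T^\pi(\nu')\ge(qz-1)\,\E_0\bigl[(T-N)(1-q)^N\bigr]\ge(qz-1)(T-h)(1-q)^h .
\end{equation}

Let $B=B_s(\pi,h)$ be finite. Since $s(\nu^0)=0$, \eqref{eq:def} implies \eqref{eq:budget}. Apply \eqref{eq:def} to $\nu'$, divide by $z$, and let $z\to\infty$. This gives
\[
B\,s[q]\ge q(T-h)(1-q)^h-q(K-1)h .
\]
Take $q=q_h$, for which $(1-q)^h\ge1/e$. We obtain
\begin{equation}\label{eq:lb}
B\ge(T-eKh)\,\varphi_h(q_h).
\end{equation}
By Lemma~\ref{lem:kappa}, this is at least $c_sT\kappa_s(h)$ when $Kh\le T/8$. It is $(1-o(1))T\kappa_s(h)$ when $h\to\infty$ and $Kh/T\to0$.

\emph{The term $\sqrt{KT}$.} This is the classical argument. Let every arm pay $\pm1$ with mean zero, and choose an arm $i$ with at most $T/K$ expected pulls. Raise its mean to $\epsilon=\frac14\sqrt{K/T}$. The Kullback--Leibler divergence from the old law of the history to the new one is at most
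\[
\frac TK\cdot\frac12\log\frac1{1-\epsilon^2}\le\frac1{16}.
\]
By Pinsker's inequality, arm $i$ has at most $T/K+T/4\le3T/4$ expected pulls in the new instance. The regret there is at least $\epsilon T/4$, and every scale is at most $2$. For $Kh\le T/8$, \eqref{eq:def} gives $2B\ge\epsilon T/4-Kh\epsilon\ge\epsilon T/8$, that is, $B\ge\sqrt{KT}/64$.

Averaging this bound with \eqref{eq:lb} proves the first claim. The final claim follows from the second and Corollary~\ref{cor:upper}. \qed

\section*{Proof of Corollary \ref{cor:minimax}}

For $s=\sigma$ and $s=u_r$ respectively, take
\[
h=\Bigl\lceil\sqrt{\frac T{e(K-1)}}\Bigl(\log\frac TK\Bigr)^{1/4}\Bigr\rceil,\qquad
h=\Bigl\lceil\Bigl(\frac{(\gamma/e)^\gamma\,T}{K-1}\Bigr)^{1/(1+\gamma)}\Bigr\rceil .
\]
In both cases $\sqrt{T/K}\ll h\ll T/K$, and \eqref{eq:kappa} gives $T\kappa_s(h)\sim(K-1)h$. So \eqref{eq:regime} holds, and the formulas to be proved say that $\Phi_s\sim(K-1)h$.

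By Corollary~\ref{cor:upper}, SN-FE satisfies
\[
R_T\le(K-1)h\max_i\Delta(i)+(1+o(1))(K-1)h\,s(\nu)
\]
uniformly in $\nu$. This is the upper bound.

For the lower bound, take any policy. If \eqref{eq:budget} fails, its normalized regret on $\nu^0$ exceeds $(K-1)h$. Otherwise, use \eqref{eq:spike} with $q=q_h$ and let $z\to\infty$. Since $q_h/s[q_h]\to0$, the supremum of its normalized regret is at least
\[
\frac{(T-h)\,q_h(1-q_h)^h}{s[q_h]+q_h}\sim T\varphi_h(q_h)\sim(K-1)h .
\]
Neither bound depends on the policy, and the result follows. \qed

\end{document}
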